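\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Local Approximate Counting and Sampling of Dedicated Actuator Placements in Sparse Structured Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of all placements of dedicated inputs that make a linear system with $n$ states structurally controllable, when the system digraph has at most $dn$ edges. We prove that this set is governed by neighborhoods whose radius does not depend on $n$. For bounded actuation costs, a constant-round distributed algorithm always returns a feasible placement, and its law is within relative entropy $\varepsilon n$ of the Gibbs distribution on all feasible placements. The weighted number of placements is determined by the same neighborhoods up to a factor $e^{\varepsilon n}$. For placements with exactly the minimum number of inputs we need one more assumption: the nontrivial source components that are spanned by cycles and have an outgoing edge must number at most a small fraction of $n$. The count is then local in the same sense, and a uniformly random minimum placement can be sampled locally up to $\varepsilon n$ expected errors. An example shows that this assumption cannot be dropped. Consequently, the exponential growth rate of the number of minimum placements, and the distribution of the control capacities of the vertices, converge for sparse directed Erd\H{o}s--R\'enyi networks. The results carry over to dedicated sensors by duality.
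\end{abstract}

\section{INTRODUCTION}

A large network can usually be made controllable in many ways. In a vehicle formation, for instance, there may be exponentially many smallest sets of leaders. One optimal set says little about the others. It does not show how much freedom is left for other design goals, or whether a given agent leads in most optimal designs or in very few. Moreover, each agent may know only its own surroundings. This suggests two questions:
\begin{itemize}
\item Does the local structure of the network determine how many good placements there are, and how often each agent takes part in them?
\item Can the agents select a typical good placement in a number of communication rounds that does not grow with the network?
\end{itemize}

We work in the framework of Pequito, Kar and Aguiar \cite{pka}, where only the zero pattern of the dynamics is given and each input is \emph{dedicated}, that is, acts on one state variable.

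\subsection*{Problem Statement}

Let $\bar A$ be an $n\times n$ zero pattern and $V=\{1,\dots,n\}$. A configuration $S\subseteq V$ is \emph{feasible} if
\begin{equation}
\dot x=\bar Ax+\sum_{v\in S}e_vu_v
\end{equation}
is structurally controllable, where $e_v$ is the $v$-th canonical vector. Let $p$ be the smallest size of a feasible configuration. Following \cite{pka}, we call the feasible configurations of size $p$ \emph{minimal} and denote their set by $\Theta$. Given costs $c\in\mathbb R^V$, put
\[
c(S)=\sum_{v\in S}c_v,\qquad Z(c)=\sum_{S\text{ feasible}}e^{-c(S)},\qquad \mu_c(S)=\frac{e^{-c(S)}}{Z(c)}\quad(S\text{ feasible}).
\]
Using only neighborhoods of bounded size, we want to solve the following problems approximately.
\begin{itemize}
\item[$\mathcal P_1$] Compute $\frac1n\log Z(c)$ and sample from $\mu_c$.
\item[$\mathcal P_2$] Compute $\frac1n\log|\Theta|$, sample uniformly from $\Theta$, and compute the \emph{control capacities} $\chi_v=|\{S\in\Theta:v\in S\}|/|\Theta|$.
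\end{itemize}
Replacing $\bar A$ by its transpose gives the same problems for dedicated sensors. \hfill$\diamond$

\medskip
Structural controllability goes back to \cite{lin,shields}, and its connection with maximum matchings was applied to large networks in \cite{liu}. In \cite{pka}, see also \cite{framework}, the number $p$ is computed in polynomial time from maximum matchings and source components. The set $\Theta$ is described there as a product of $p$ sets subject to constraints, which does not give its size. Control capacity was introduced by Jia and Barab\'asi \cite{jia} for the driver sets of \cite{liu}.

For centralized computation, the strongest available results come from matroid theory. Bases of one matroid can be approximately counted and sampled in polynomial time \cite{alov,cgm}. Approximate counting was recently extended to common bases of two matroids \cite{openai,chenliu}, and this covers $\Theta$. These algorithms are far more accurate than ours, but they read the entire network. Their guarantees do not say that networks which look alike locally have similar counts.

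Locality is known for the size of a maximum matching \cite{nguyen,elek}, and hence for the proportion of driver vertices \cite{beringer}. It is also known for the numbers of spanning trees \cite{lyons} and of matchings \cite{acfk}, while it fails for perfect matchings \cite{acfk}. The positive counting results rest on a determinant formula or on real-rootedness. Our problem is different, because many matchings can produce the same configuration. Counting each configuration once leads to transversal matroids, which need not have the negative correlation (Rayleigh) property of spanning trees \cite{choe}. The source components add a second matroid constraint.

Our contributions concern digraphs of bounded average degree, with errors of $\varepsilon$ per vertex. They are: 1) a local solution of $\mathcal P_1$ for bounded costs; 2) a local solution of $\mathcal P_2$ when there are few source components of a certain kind, and an example showing that this restriction is needed; 3) limit theorems for locally convergent sequences of networks. The proofs rest on an entropy inequality with a constant independent of $n$, and on a random smoothing that makes the increments of the matroid rank local.

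Section II gives the terminology and the two analytic lemmas. Section III states the main results, Section IV gives the example, and Section V concludes. Appendix A proves the lemmas, and Appendix B contains the algorithm and the remaining proofs.

\section{PRELIMINARIES AND TERMINOLOGY}

We write $H$ for Shannon entropy, $\KL$ for relative entropy and $h$ for the binary entropy function, all with natural logarithms. Two standard facts are used repeatedly. If $X$ has law $\nu$ on a finite set and $\mu\propto e^{g}$ on that set, then
\begin{equation}\label{gibbs}
H(X)+\E g(X)=\log\sum e^{g}-\KL(\nu\|\mu).
\end{equation}
If $X,Y$ are random subsets of an $n$-element set and $\zeta\le\frac12$, then
\begin{equation}\label{cont}
\E|X\triangle Y|\le\zeta n\quad\Longrightarrow\quad |H(X)-H(Y)|\le H(X\triangle Y)\le nh(\zeta).
\end{equation}

\subsection{Structural Systems}

The system digraph $\D$ has vertex set $V$ and an edge $w\to v$ whenever $\bar A_{vw}\neq0$. Loops are allowed, and degree means in-degree plus out-degree. A \emph{source} is a strongly connected component that no edge enters from outside; these are the non-top linked components of \cite{pka}. A \emph{matching} is a set of edges with distinct tails and distinct heads. The head sets of matchings are the independent sets of a transversal matroid $\mathcal M$ on $V$, with rank function $r$ and closure $\cl$.

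\begin{fact}[\cite{lin,shields,framework}]\label{lin}
A configuration $S$ is feasible if and only if $V\setminus S$ is independent in $\mathcal M$ and $S$ meets every source. \hfill$\square$
\end{fact}

\begin{definition}
A source is \emph{cyclic} if it has at least two vertices, is spanned by disjoint cycles, and has an edge leaving it. We denote the number of cyclic sources by $\gamma(\D)$. \hfill$\square$
\end{definition}

Thus $\gamma=0$ for strongly connected, for symmetric and for acyclic digraphs.

\subsection{Local Algorithms}

The \emph{$R$-view} $\D_R(v)$ is the rooted subgraph found by exploring from $v$ for $R$ steps, along edges in either direction. A vertex of degree larger than $R$ is recorded as such and is not explored further. Vertex data, such as costs, belong to the view. Without such data there are finitely many $R$-views up to isomorphism.

In an \emph{$R$-local algorithm}, the vertices draw independent uniform labels in $[0,1]$, and each vertex computes its output from its labeled $R$-view by a common rule. Such an algorithm needs $O(R)$ rounds of communication and no knowledge of $n$. We say \emph{local} when $R$ depends only on the stated parameters.

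\begin{fact}[\cite{nguyen,elek}]\label{match}
For all $\Delta$ and $\zeta>0$, there is a local algorithm that, on every undirected graph with $n$ vertices and degrees at most $\Delta$, returns a matching whose expected size is within $\zeta n$ of the maximum. \hfill$\square$
\end{fact}

\subsection{Relation between Matroids and Entropy Inequalities}

\begin{fact}[\cite{cgm}]\label{transport}
Let $\pi$ be the uniform distribution on the bases of a matroid with $n$ elements. Every distribution $\nu$ on the bases has a coupling $(X,Y)$ with $\pi$ such that $\E|X\triangle Y|\le\sqrt{8n\,\KL(\nu\|\pi)}$. \hfill$\square$
\end{fact}

This is the transport form of the modified log-Sobolev inequality of \cite{cgm}, whose constant for the basis exchange walk is at least the reciprocal of the rank. Indeed, Herbst's argument gives $\log\E_\pi e^{t(f-\E_\pi f)}\le2nt^2$ for $f$ that is $1$-Lipschitz in the distance $|X\triangle Y|$. Fact \ref{transport} then follows from \eqref{gibbs} and Kantorovich duality.

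Let $\Phi$ be a real function on the subsets $\omega$ of a finite set $\mathcal E$. For distinct $e,f\notin\omega$, put
\[
\delta_{ef}=\Phi(\omega+e)+\Phi(\omega+f)-\Phi(\omega)-\Phi(\omega+e+f).
\]
The function $\Phi$ has the \emph{gross substitutes} property if, for all $\omega$ and all distinct elements outside $\omega$,
\begin{equation}\label{gs}
\delta_{ef}\ge0,\qquad \delta_{ef}\ge\min(\delta_{eg},\delta_{fg});
\end{equation}
see \cite{reij}. The property is preserved by adding linear functions, fixing coordinates, summing over disjoint ground sets, and replacing $\omega$ by $\mathcal E\setminus\omega$. It holds for weighted rank functions of matroids, which assign to $\omega$ the largest weight of an independent subset, for given nonnegative weights \cite{shioura}.

\begin{definition}
Fix disjoint pairs in $\mathcal E$, and let $k(\omega)$ count the pairs contained in $\omega$. An \emph{$L$-regular weight} is a function
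\[
W(\omega)=e^{\Phi(\omega)}\tau^{k(\omega)},\qquad 0<\tau\le1,
\]
where $\Phi$ satisfies \eqref{gs}, and adding one element multiplies each of $e^\Phi$ and $W$ by a factor in $[1/L,L]$. \hfill$\square$
\end{definition}

\begin{lemma}[Curvature]\label{curv}
There is $K=K(L)$ such that, for every $L$-regular weight and every $\omega$, the polynomial
\[
Z_\omega(z)=\sum_{\xi\subseteq\mathcal E\setminus\omega}W(\omega\cup\xi)\prod_{e\in\xi}z_e
\]
satisfies $\nabla^2\log Z_\omega\preceq K\cdot\mathrm{Id}$ on $[0,2]^{\mathcal E\setminus\omega}$. \hfill$\square$
\end{lemma}

Put $\psi(\rho,a)=\rho\log(\rho/a)-\rho+a\ge0$ and $a_e(\omega)=W(\omega+e)/W(\omega)$.

\begin{lemma}[Entropy Inequality]\label{lsi}
There is $C=C(L)$ such that, if $\mu$ is the distribution proportional to an $L$-regular weight, then every strictly positive distribution $\nu$ satisfies
\[
\KL(\nu\|\mu)\le C\,\mathcal J(\nu),\qquad
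\mathcal J(\nu)=\sum_\omega\nu(\omega)\sum_{e\notin\omega}\psi\Big(\frac{\nu(\omega+e)}{\nu(\omega)},a_e(\omega)\Big).
\]
\hfill$\square$
\end{lemma}

Neither constant depends on $|\mathcal E|$. The pairs will tie the two conditions of Fact \ref{lin} together, so these weights are a soft form of the matroid intersections treated in \cite{openai,chenliu}. Our proofs do not use those papers. Lemma \ref{curv} is proved one pair at a time, in the spirit of \cite{brascamp}. Lemma \ref{lsi} adapts the methods of field dynamics, entropic independence and localization \cite{field,entropic,eldan}.

\section{MAIN RESULTS}

We treat first all feasible configurations and then the minimal ones. Theorem \ref{counter} is proved in Section IV and the other statements in Appendix B.

\subsection*{All Feasible Input Configurations}

\begin{theorem}[Locality of Feasible Configurations]\label{main}
For all $d,b,\varepsilon>0$ there are $R$, an $R$-local algorithm and a bounded function $\varphi$ of $R$-views with the following properties. For every digraph with $n$ vertices and at most $dn$ edges, and all costs $c\in[-b,b]^V$:
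\begin{itemize}
\item[i)] the algorithm always returns a feasible configuration, and its law $\nu$ satisfies $\KL(\nu\|\mu_c)\le\varepsilon n$;
\item[ii)] $\big|\log Z(c)-\sum_{v}\varphi(\D_R(v))\big|\le\varepsilon n$. \hfill$\square$
\end{itemize}
\end{theorem}

No assumption is made on connectivity, expansion, girth or maximum degree, and $b$ may be arbitrarily large. By ii), the views of a constant number of random vertices suffice to estimate $\frac1n\log Z(c)$ with high probability. They also suffice for $p/n$, since $0\le\log Z(b\one)+bp\le n\log2$.

Let $N_k$ be the number of feasible configurations with exactly $k$ inputs.

\begin{corollary}[Fixed Budget]\label{budget}
For all $d,\varepsilon>0$ there is $R$ with the following property. If $\D$ has at most $dn$ edges and $p+\varepsilon n\le k\le(1-\varepsilon)n$, then $k/n$ and the frequencies of the $R$-views determine $\frac1n\log N_k$ to within $\varepsilon+\frac1n\log(n+1)$. \hfill$\square$
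\end{corollary}

\subsection*{Minimal Feasible Input Configurations}

\begin{theorem}[Locality of Minimal Configurations]\label{minimal}
For all $d,\varepsilon>0$ there are $\gamma_0>0$, $R$, an $R$-local algorithm and a bounded function $\varphi$ of $R$-views with the following properties. For every digraph with $n$ vertices, at most $dn$ edges and $\gamma(\D)\le\gamma_0n$:
\begin{itemize}
\item[i)] the output $S$ is always feasible, and can be coupled with a uniformly random $S^*\in\Theta$ so that $\E|S\triangle S^*|\le\varepsilon n$;
\item[ii)] $\big|\log|\Theta|-\sum_v\varphi(\D_R(v))\big|\le\varepsilon n$;
\item[iii)] the number $\hat\chi_v=\Prob(v\in S)$ depends only on $\D_R(v)$, and $\sum_v|\chi_v-\hat\chi_v|\le\varepsilon n$. \hfill$\square$
\end{itemize}
\end{theorem}

The restriction on cyclic sources reflects a real obstruction.

\begin{theorem}[Cyclic Sources Obstruct Locality]\label{counter}
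For every $k\ge1$ there are two digraphs with $12k+4$ vertices and degrees at most $3$ that differ in one edge, have the same $p$, and have $|\Theta|=1$ and $|\Theta|=2^k+1$, respectively. Without the bound on $\gamma$, each conclusion of Theorem \ref{minimal} fails for $d=2$ and $\varepsilon=1/40$. \hfill$\square$
\end{theorem}

Say that the views of a sequence of digraphs \emph{converge} if, for every $R$, the frequency of each $R$-view converges. This holds under local weak convergence \cite{bs}.

\begin{corollary}[Large Networks]\label{limits}
Consider digraphs with $n\to\infty$ vertices and $O(n)$ edges whose views converge.
\begin{itemize}
\item[i)] The ratio $p/n$ has a limit $p_\infty$, and $\frac1n\log N_{\lfloor tn\rfloor}$ converges for each $t\in(p_\infty,1)$.
\item[ii)] If $\gamma=o(n)$, then $\frac1n\log|\Theta|$ converges and the empirical distribution of the capacities $\chi_v$ converges weakly.
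\end{itemize}
The limits depend only on the limiting frequencies of the views. For directed Erd\H{o}s--R\'enyi graphs with edge probability $d/n$ and fixed $d$, both conclusions hold in probability, with deterministic limits. \hfill$\square$
\end{corollary}

The method applies to other matroids as well. For the number of forests, the limiting growth rate along regular graphs of large girth was found in \cite{bencs}. We obtain locality for all graphs of bounded degree.

\begin{corollary}[Forests]\label{forests}
For all $\Delta$ and $\varepsilon>0$ there are $R$ and a bounded function $\varphi$ such that, for every undirected graph $G$ with $n$ vertices and degrees at most $\Delta$, the logarithm of the number of acyclic edge sets is within $\varepsilon n$ of $\sum_v\varphi(G_R(v))$. \hfill$\square$
\end{corollary}

\section{AN ILLUSTRATIVE EXAMPLE}

This section proves Theorem \ref{counter}. Cyclic sources allow minimal configurations to encode perfect matchings, whose number is known not to be local \cite{acfk}.

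\noindent\textbf{Step 1} Let $\Gamma$ have the $3k+1$ vertices $a_0,\dots,a_k$ and $b_i,b_i'$, $1\le i\le k$. It has a loop at every vertex and the paths $a_{i-1}\to b_i\to a_i$ and $a_{i-1}\to b_i'\to a_i$. Its only spanning family of disjoint cycles consists of the loops. Let $\Gamma^+$ have the additional edge $a_k\to a_0$. It has $2^k$ further such families, one for each cycle through the new edge.

\noindent\textbf{Step 2} Replace each vertex $v$ by a directed triangle $T_v$ and a separate sink $s_v$. Represent each edge $v\to w$, including loops, by an edge from $T_v$ to $s_w$. Use different vertices of $T_v$ for different edges. This turns $\Gamma$ and $\Gamma^+$ into system digraphs $\D$ and $\D^+$ with $n=12k+4$ vertices and degrees at most $3$, which differ in one edge.

\noindent\textbf{Step 3} Every triangle is a source, so $p\ge3k+1$. Suppose that exactly one vertex of each triangle is actuated, and no sink. The two other vertices of a triangle must be matched from their predecessors. Only the predecessor of the actuated vertex remains available for a sink. The configuration is therefore feasible exactly when these available vertices represent edges of $\Gamma$, or of $\Gamma^+$, that enter each vertex once. Hence $p=3k+1$ in both digraphs, and $|\Theta|$ equals $1$ and $2^k+1$, respectively.

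\noindent\textbf{Step 4} The two values of $\frac1n\log|\Theta|$ differ by $\frac1{12}\log2+o(1)$. Each triangle $T_{a_i}$ has a vertex of capacity $1$ in $\D$ and $1/(2^k+1)$ in $\D^+$, so the capacity vectors are at $\ell_1$ distance at least $(\frac1{12}-o(1))n$. For fixed $R$, only a bounded number of $R$-views differ. Since $\frac1{12}\log2>\frac2{40}$, conclusions ii) and iii) of Theorem \ref{minimal} fail on one of the digraphs for large $k$. So does i), which implies iii). \hfill$\blacksquare$

The example is consistent with Theorem \ref{main}. Any feasible configuration of $\D^+$ becomes feasible for $\D$ when $s_{a_0}$ is added to it, so the two values of $Z(c)$ differ by a factor of at most $1+e^b$.

\section{CONCLUSIONS AND FURTHER RESEARCH}

In a sparse structured system with bounded costs, feasible dedicated input configurations can be counted and sampled from bounded neighborhoods, to any fixed accuracy per vertex. The same holds for minimal configurations when cyclic sources are few, and it can fail otherwise. The radius produced by our proof grows very rapidly as $\varepsilon$ decreases, so the results are structural rather than a practical design procedure. It would be useful to know whether a radius polynomial in $1/\varepsilon$ suffices. We also leave open explicit formulas for the limits in Corollary \ref{limits}, and a coupling version of Theorem \ref{main}i) for arbitrary $\gamma$.

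\section*{APPENDIX A}

In this appendix, $C_1,C_2,\dots$ denote positive constants that depend only on $L$.

\subsection*{Proof of Lemma \ref{curv}}

\emph{One pair.} Let $P_0,\dots,P_3$ be positive smooth functions of $t$ near $0$, with $P_i(0)/P_0(0)\in[L^{-2},L^2]$. Suppose that the logarithms of
\begin{equation}\label{four}
P_3,\qquad P_1+yP_3,\qquad P_2+xP_3,\qquad P_0+xP_1+yP_2+xyP_3
\end{equation}
have negative semidefinite Hessians in $(t,x,y)$ at the origin. We claim that $G=\log(P_0+xP_1+yP_2+\tau xyP_3)$ satisfies
\begin{equation}\label{pair}
\nabla^2G(0,x,y)\preceq\operatorname{diag}(0,K,K)\qquad(0\le x,y\le2),
\end{equation}
where $K$ depends only on $L$.

By continuity we may assume $x,y>0$. At $t=0$ put $f_i=P_i$, $\ell_i=(\log P_i)'$ and $\kappa_i=-(\log P_i)''$. After multiplying all $P_i$ by the exponential of an affine function, we have $f_0=1$ and $\ell_0=0$. Let $\pi$ be the probability vector proportional to $(1,xf_1,yf_2,\tau xyf_3)$, and put
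\[
\sigma=\pi_1+\pi_2,\qquad s=\pi_1\ell_1+\pi_2\ell_2,\qquad \bar\ell=s+\pi_3\ell_3 .
\]
Note that $\pi_0\ge1/C_1$ and $\sigma\ge(x+y)/C_1$.

The hypotheses on \eqref{four}, restricted to the planes $(t,x)$ and $(t,y)$, give
\begin{equation}\label{kappa}
\kappa_3\ge0,\qquad \kappa_1\ge(\ell_3-\ell_1)^2,\qquad \kappa_2\ge(\ell_3-\ell_2)^2,\qquad \kappa_0\ge\max(\ell_1^2,\ell_2^2).
\end{equation}
Testing the last Hessian on the vector $(1,\theta\pi_1/f_1,\theta\pi_2/f_2)$ gives $\kappa_0-2\theta s+\theta^2D\ge0$ for all real $\theta$, where $D=\sigma^2-2\pi_0\pi_3/\tau$. Thus $0\le D\le\sigma^2$ and $s^2\le\kappa_0D$. Since $\tau\le1$,
\[
N:=(1-\pi_3)^2-\pi_0=\sigma^2+\pi_0\sigma-\pi_0\pi_3\ge D+\pi_0\sigma .
\]
Therefore
\begin{equation}\label{sN}
\frac{s^2}{N}\le\kappa_0\frac{\sigma}{\sigma+\pi_0}\le(1-\pi_0)\kappa_0 .
\end{equation}
Let $\Lambda=-G_{tt}=\sum_i\pi_i\kappa_i-\sum_i\pi_i(\ell_i-\ell_3)^2+(\bar\ell-\ell_3)^2$. By \eqref{kappa} and \eqref{sN},
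\begin{align*}
\Lambda&\ge\pi_0(\kappa_0-\ell_3^2)+\big(s-(1-\pi_3)\ell_3\big)^2\\
&=\pi_0\Big(\kappa_0-\frac{s^2}{N}\Big)+N\Big(\ell_3-\frac{(1-\pi_3)s}{N}\Big)^2
\ \ge\ \pi_0^2\kappa_0+N\Big(\ell_3-\frac{(1-\pi_3)s}{N}\Big)^2 .
\end{align*}
It follows that $\kappa_0\le\Lambda/\pi_0^2$ and $\pi_0\sigma\ell_3^2\le N\ell_3^2\le2\Lambda+2\kappa_0$. Hence
\[
\ell_1^2+\ell_2^2+(x+y)\ell_3^2\le C_2\Lambda .
\]
Now $G_{tx}=\pi_0\big(f_1(\ell_1-\bar\ell)+\tau yf_3(\ell_3-\bar\ell)\big)$, in which the coefficient of $\ell_3$ is $O(y)$. So $|G_{tx}|\le C_3\sqrt\Lambda$, and likewise $|G_{ty}|\le C_3\sqrt\Lambda$. The entries $G_{xx},G_{xy},G_{yy}$ are bounded in terms of $L$. Completing the square against $G_{tt}=-\Lambda$ proves \eqref{pair}.

\emph{Induction.} It suffices to treat $Z_\emptyset$. Indeed, $W(\omega\cup\cdot)$ is again $L$-regular, once the factor $\tau$ of each element whose partner lies in $\omega$ is absorbed in $\Phi$. The argument below uses only the ratio bounds for $e^\Phi$. We may therefore give each unpaired element a dummy partner on which $\Phi$ does not depend, and set the dummy variables to zero at the end.

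For a set $\mathcal P$ of pairs, let $Z^{\mathcal P}$ be the polynomial $Z_\emptyset$ with the factor $\tau$ applied only to the pairs in $\mathcal P$. Call their variables \emph{processed}. We prove the following by induction on $|\mathcal P|$. Let $\omega$ be a set of unprocessed variables and $\partial^\omega$ the derivative in all of them. Then, at each point whose processed coordinates lie in $[0,2]$ and whose other coordinates vanish,
\begin{equation}\label{ind}
w^{\top}\big(\nabla^2\log\partial^\omega Z^{\mathcal P}\big)w\le K\sum_{e\text{ processed}}w_e^2\qquad\text{for all }w.
\end{equation}

For $\mathcal P=\emptyset$, the Hessian in the variables outside $\omega$ is congruent to $-Q$, where $Q_{ee}=1$ and $Q_{ef}=1-e^{-\delta_{ef}}$. By \eqref{gs}, the relation $Q_{ef}>t$ is an equivalence relation for each $t\in[0,1)$. Its indicator matrix is positive semidefinite, and $Q$ is the integral of these matrices over $t$.

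To process one more pair, with variables $x,y$, fix a set $\omega$, a point $z$ and a direction $w$ in the other variables. Let $P_0(t),\dots,P_3(t)$ be the coefficients of $1,x,y,xy$ in $\partial^\omega Z^{\mathcal P}$, evaluated at $z+tw$ and multiplied by
\[
\exp\Big(-\tfrac12Kt^2\sum_{e\text{ processed}}w_e^2\Big).
\]
Their ratios at $t=0$ satisfy the required bounds. The hypotheses on \eqref{four} are \eqref{ind} for $\omega+x+y$, $\omega+x$, $\omega+y$ and $\omega$. Then \eqref{pair} is \eqref{ind} with the new pair processed. When all pairs are processed, the lemma follows. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lsi}}

Delete each element of a sample independently with probability $z$. Let $\nu_z$ and $\mu_z$ be the laws of the remaining set. Define $N_\omega$ from $\nu$ as $Z_\omega$ is defined from $W$. For $e\notin\omega$ put
\[
\rho_e=\frac{N_{\omega+e}(z\one)}{N_\omega(z\one)},\qquad
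\alpha_e=\frac{Z_{\omega+e}(z\one)}{Z_\omega(z\one)}=\partial_e\log Z_\omega(z\one)\in\Big[\frac1{L+1},L\Big].
\]
Then $\nu_z(\omega+e)=(1-z)\rho_e\nu_z(\omega)$, and similarly for $\mu_z$ with $\alpha_e$.

Let $F(z)=\KL(\nu\|\mu)-\KL(\nu_z\|\mu_z)$. This function is continuous, with $F(0)=0$ and $F(1)=\KL(\nu\|\mu)$. As $z$ increases, elements are deleted at rate $1/(1-z)$, and differentiation gives
\begin{equation}\label{deriv}
F'(z)=\E_{\nu_z}\sum_{e\notin\omega}\psi(\rho_e,\alpha_e),\qquad F'(0)=\mathcal J(\nu).
\end{equation}
By the chain rule, $F(z)$ is the expected relative entropy between the two conditional laws of the deleted set $\xi$, given the remaining set $\omega$. Under $\nu$, the conditional probability of $e\in\xi$ is $z\rho_e$; in particular $z\rho_e\le1$. Under $\mu$, the conditional law is proportional to $W(\omega\cup\xi)z^{|\xi|}$. Use the test function $\sum_{e\in\xi}\log t_e$ in the variational formula for relative entropy. For any positive vector $t=t(\omega)$ this gives
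\begin{equation}\label{dv}
F(z)\ge\E_{\nu_z}\Big[\sum_{e\notin\omega}z\rho_e\log t_e-\log\frac{Z_\omega(zt)}{Z_\omega(z\one)}\Big].
\end{equation}
We split the range of $z$ at a small $z_0=z_0(L)$, chosen below.

\emph{The range $z\ge z_0$.} Here $|\rho_e-\alpha_e|\le1/z_0+L$. Take $t_e=1+\delta(\rho_e-\alpha_e)$, with $\delta>0$ so small that $|t_e-1|\le\frac12$ and $\delta(1+K/2)\le z_0/2$. Lemma \ref{curv}, Taylor's formula and $\log t_e\ge(t_e-1)-(t_e-1)^2$ turn \eqref{dv} into
\[
F(z)\ge\tfrac12z_0\delta\,\E_{\nu_z}\sum_{e\notin\omega}(\rho_e-\alpha_e)^2 .
\]
Since $\psi(\rho,\alpha)\le(\rho-\alpha)^2/\alpha$, we get $F'\le C_4F$. Hence $F(1)\le e^{C_4}F(z_0)$.

\emph{The range $z\le z_0$.} Take $t_e=\rho_e/\alpha_e$. Call $e$ \emph{large} if $t_e>z^{-1/2}$, and \emph{small} otherwise. To bound $Z_\omega(zt)$, first move the small coordinates from $z$ to $zt_e\le1$, using Lemma \ref{curv}. Then move the large ones, using $\partial_e\log Z_\omega\le L$, which holds on the whole nonnegative orthant. With \eqref{deriv} and \eqref{dv}, this yields
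\[
F(z)\ge zF'(z)-\frac K2z^2\,\E_{\nu_z}\sum_{e\text{ small}}(t_e-1)^2-LzU(z),\qquad U(z)=\E_{\nu_z}\sum_{e\text{ large}}t_e .
\]
The inequality $(t-1)^2\le2\max(t,1)\psi(t,1)$ bounds the middle term by $C_5z^{3/2}F'(z)$, where $C_5=K(L+1)$. Choose $z_0$ with $C_5\sqrt{z_0}\le\frac12$. Then $g=F/z$ satisfies
\[
g'\le\frac{2C_5}{\sqrt z}\,g+\frac{2LU}{z},\qquad g(0+)=\mathcal J(\nu).
\]
By Gronwall's inequality, it remains to bound $\int_0^{z_0}U(z)\,dz/z$ by a constant times $\mathcal J(\nu)$.

Put $\theta_z=z^{-1/2}/(2L+2)$, and take $z_0$ so small that $\theta_{z_0}\ge L$. A large $e$ has $\rho_e>2\theta_z$, so $t_e\le(2L+2)(\rho_e-\theta_z)_+$. Let $\mathcal T$ be the deletion kernel on the subsets of $\mathcal E\setminus\{e\}$. For $\omega\not\ni e$,
\[
\nu_z(\omega)\rho_e=\sum_{\omega'}\mathcal T(\omega',\omega)\nu(\omega'+e),\qquad
\nu_z(\omega)\ge\sum_{\omega'}\mathcal T(\omega',\omega)\nu(\omega').
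\]
Write $\rho^0_e=\nu(\omega+e)/\nu(\omega)$. Subadditivity of the positive part now gives
\[
U(z)\le(2L+2)\,\E_\nu\sum_{e\notin\omega}(\rho^0_e-\theta_z)_+ .
\]
Finally, since $a_e\le L\le\theta_{z_0}$,
\[
\int_0^{z_0}(\rho_e^0-\theta_z)_+\frac{dz}z=2\int_{\theta_{z_0}}^\infty(\rho_e^0-\theta)_+\frac{d\theta}\theta\le2\psi(\rho_e^0,a_e).
\]
Thus $F(z_0)\le C_6\mathcal J(\nu)$, which completes the proof. \hfill$\blacksquare$

\section*{APPENDIX B}

Lemma \ref{lsi} suggests running a chain that inserts and deletes elements for a bounded time. The difficulty is that its exact rates depend on whether $v\in\cl(X)$, which can be decided by arbitrarily distant parts of the network. Procedure A approximates the closure in a weak sense. Procedure B turns this into accurate local rates for a smoothed rank function. Until the proof of Theorem \ref{main}, all degrees are at most $\Delta$.

\subsection*{PROCEDURE A - Approximating the closure}

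\begin{lemma}\label{closure}
For every $\zeta>0$ there is a local algorithm that, given $X\subseteq V$, returns an independent set $J\subseteq X$ and a set $Y\subseteq V$ with
\[
\E[r(X)-|J|]\le\zeta n,\qquad \E[r(X\cup Y)-r(X)]\le\zeta n,\qquad \E|\cl(X)\setminus Y|\le\zeta n .
\]
\hfill$\square$
\end{lemma}

\emph{Proof.} Fix an integer $\ell\ge1/\zeta$. Apply Fact \ref{match} to the bipartite graph between all tails and the heads in $X$. We get a matching whose head set $J$ satisfies $\E[r(X)-|J|]\le\zeta n/(\ell\Delta^\ell)$.

An \emph{escape of length $j$} from $v$ is a sequence $v=v_1,w_1,\dots,v_j,w_j$ in which each $w_i\to v_i$ is an edge, $w_i$ is matched to the head $v_{i+1}$ for $i<j$, and $w_j$ is an unmatched tail. Let $Y_j$ be the set of vertices with no escape of length at most $j$, so that $V=Y_0\supseteq Y_1\supseteq\cdots$. Return $Y=X\cup Y_\ell$.

Every in-neighbor of $Y_j$ is matched to a head in $Y_{j-1}$. Hence $r(Y_j)\le|J\cap Y_{j-1}|$ and
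\[
r(J\cup Y_\ell)\le r(J\cup Y_j)\le|J|+|Y_{j-1}\setminus Y_j|\qquad(1\le j\le\ell).
\]
For some $j$ the last term is at most $n/\ell$. Submodularity gives $r(X\cup Y)-r(X)\le n/\ell$.

For the third bound, extend $J$ to a maximal independent subset $J^*$ of $X$. Write $\partial Q$ for the set of in-neighbors of $Q$, and call $Q\subseteq J^*$ \emph{tight} if $|\partial Q|=|Q|$. By Hall's condition and submodularity of $|\partial Q|$, the union $Q_0$ of all tight sets is tight. If $v\in\cl(X)\setminus X$, then $J^*+v$ violates Hall's condition, so $\partial\{v\}\subseteq\partial Q_0$. At most $|J^*\setminus J|$ tails in $\partial Q_0$ are not matched into $Q_0$, and every escape from $v$ must meet one of them. A given tail lies on escapes of length at most $\ell$ from at most $\ell\Delta^\ell$ vertices. Thus $|\cl(X)\setminus Y|\le\ell\Delta^\ell(r(X)-|J|)$. \hfill$\blacksquare$

\subsection*{PROCEDURE B - Computing local prices}

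Fix $\lambda,\eta>0$ such that $M=\lambda/\eta$ is an integer. Let $u_v$, $v\in V$, be independent exponential variables of mean $\eta$, and let $P_t=\{v:u_v>t\}$. For $A\subseteq V$ define
\[
r_u(A)=\int_0^\lambda r(A\cup P_t)\,dt,\qquad
\theta_v(A)=\int_0^\lambda\one[v\in\cl(A\cup P_t)]\,dt .
\]
We call $\theta_v(A)$ the \emph{price} of $v$. Clearly
\begin{equation}\label{smooth}
0\le r_u(A)-\lambda r(A)\le\sum_vu_v,\qquad r_u(A+v)-r_u(A)=\lambda-\theta_v(A).
\end{equation}
The function $r_u$ satisfies \eqref{gs}. To see this, give each $v$ the weight $\lambda$ and add a parallel copy of weight $\min(u_v,\lambda)$. Then $r_u(A)$ is the weighted rank of $A$ together with all the copies.

\begin{lemma}\label{price}
There are $R_0$ and deterministic numbers $\hat\theta_v(A)\in[0,\lambda]$, depending only on the $R_0$-view of $v$ marked with $A$, such that for every $A\subseteq V$,
\[
\sum_v\E_u|\theta_v(A)-\hat\theta_v(A)|\le6\eta n .
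\]
\hfill$\square$
\end{lemma}

\emph{Proof.} First we show that each price is concentrated, by the threshold argument of \cite{bt}. Let $q(t)=\Prob(v\notin\cl(A\cup P_t))$. On $[0,\lambda)$ this is the distribution function of $\theta_v(A)$. The set $P_t$ stochastically contains the union of two independent copies of $P_{t+\eta\log2}$, so
\[
q(t)\le q(t+\eta\log2)^2 .
\]
Let $t_0$ be a median of $\theta_v(A)$ and $j\ge0$. Within $[0,\lambda)$, we get $q(t)\le2^{-2^j}$ for $t<t_0-j\eta\log2$, and $1-q(t)\le2^{-j}\log2$ for $t>t_0+j\eta\log2$. Integration gives $\E|\theta_v-t_0|\le2\eta$, and hence
\begin{equation}\label{conc}
\E|\theta_v-\E\theta_v|\le4\eta .
\end{equation}

Next, put $X_j=A\cup P_{j\eta}$ for $0\le j\le M$. For $j\ge1$, let $Y_j$ be the set returned by Procedure A on $X_j$, using fresh labels. We use a sampling argument as in \cite{karger}. Given $X_j$ and $Y_j$, we have $X_{j-1}=X_j\cup P$, where $P$ contains each vertex independently with a probability of at least $e^{-M}$. Consider the vertices $v\in Y_j$ for which both
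\[
v\in P\qquad\text{and}\qquad v\notin\cl\big(X_j\cup(P\setminus\{v\})\big).
\]
They are independent over $X_j$, so there are at most $r(X_j\cup Y_j)-r(X_j)$ of them. The two displayed events are independent, and the second is implied by $v\notin\cl(X_{j-1})$. Therefore $\E|Y_j\setminus\cl(X_{j-1})|\le e^M\zeta n$.

Outside a set of expected size at most $M(1+e^M)\zeta n$, every vertex thus satisfies
\[
v\in\cl(X_j)\ \Longrightarrow\ v\in Y_j\ \Longrightarrow\ v\in\cl(X_{j-1})\qquad(1\le j\le M).
\]
For such a vertex, $\tilde\theta_v=\eta\,|\{j:v\in Y_j\}|$ lies between the lower and upper Riemann sums of $\theta_v$, which differ by at most $\eta$. For small $\zeta$ we obtain $\sum_v\E|\theta_v-\tilde\theta_v|\le2\eta n$. Set $\hat\theta_v=\E\tilde\theta_v$. This depends only on a bounded view, and \eqref{conc} completes the proof. \hfill$\blacksquare$

\subsection*{Generating a configuration}

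\begin{proposition}\label{core}
Consider graphs of bounded degree, each carrying a matroid on $V$, for which the conclusion of Lemma \ref{closure} holds. Let $\mathcal C$ be a family of disjoint nonempty sets, each of which can be recognized from a bounded view of any of its members. Let $\mathcal I$ consist of the independent sets that contain no member of $\mathcal C$. For all $b,\varepsilon>0$, there is a local algorithm that, given $c\in[-b,b]^V$, returns $I\in\mathcal I$ with
\[
H(I)+\E c(I)\ge\log\sum_{I'\in\mathcal I}e^{c(I')}-\varepsilon n .
\]
\hfill$\square$
\end{proposition}

\emph{Proof.} Let $\mathcal E$ consist of the pairs $\{x_v,y_v\}$, $v\in V$. A set $\omega\subseteq\mathcal E$ encodes
\[
A=\{v:x_v\in\omega\},\qquad B=\{v:y_v\notin\omega\}.
\]
Define a penalty and two energies by
\[
\Pi=|A|-r(A)+|A\triangle B|+|\{Q\in\mathcal C:Q\subseteq B\}|,\qquad
\Psi=c(A)-\lambda\Pi,\qquad \Psi_u=\Psi+r_u(A)-\lambda r(A).
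\]
Choose $\lambda$ with $2e^{b-\lambda/2}\le\varepsilon/4$.

We have $|A\triangle B|=n-|\omega|+2k(\omega)$. The last term of $\Pi$ is $|B|$ minus the rank of $B$ in the matroid whose circuits are the members of $\mathcal C$. By the closure properties of \eqref{gs} and by \eqref{smooth}, the weight $e^{\Psi_u}$ is therefore $L$-regular, with $\tau=e^{-2\lambda}$ and $L=e^{b+2\lambda}$. Let $\mu^u$ be its normalization and $C$ the constant of Lemma \ref{lsi}. Note that $C$ does not depend on $u$ or $\eta$.

The ratios $a_{y_v}$ of this weight are local and do not depend on $u$. The other ratios are
\[
a_{x_v}=\exp\big(c_v-\theta_v(A)\pm\lambda\big),
\]
with the plus sign when $v\in B$. Let $\hat a_e\in[1/L,L]$ be obtained from $a_e$ by replacing $\theta_v$ with $\hat\theta_v$. The algorithm is as follows.
\begin{enumerate}
\item Start from a uniformly random $\omega$.
\item For a time $T$, delete each present element at rate $1$, and insert each absent element $e$ at rate $\hat a_e(\omega)$.
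\item Run Procedure A on $A$ to get $J$. Remove from $B$ one vertex of each member of $\mathcal C$ that it contains, to get $B^-$. Return $I=J\cap B^-$.
\end{enumerate}
The output always belongs to $\mathcal I$.

\emph{Entropy after Step 2.} The law $\nu_t$ of the chain is strictly positive and does not depend on $u$. With $\rho_e=\nu_t(\omega+e)/\nu_t(\omega)$,
\[
\frac d{dt}\KL(\nu_t\|\mu^u)=\E_{\nu_t}\sum_{e\notin\omega}(\hat a_e-\rho_e)\log\frac{\rho_e}{a_e}.
\]
Each summand equals $-\psi(\rho_e,a_e)-\psi(\hat a_e,\rho_e)+\psi(\hat a_e,a_e)$, and $\psi(\hat a_e,a_e)\le L|\log(\hat a_e/a_e)|$. Let $f(t)=\E_u\KL(\nu_t\|\mu^u)$. Lemmas \ref{lsi} and \ref{price} give $f'\le-f/C+6L\eta n$. Since $f(0)\le2n\log L$,
\[
f(T)\le2ne^{-T/C}\log L+6CL\eta n .
\]
The states with $A=B\in\mathcal I$ have $\Psi_u\ge c(A)$. Apply \eqref{gibbs} to $\Psi_u$, average over $u$ and use \eqref{smooth}. For large $T$ and small $\eta$, the state at time $T$ satisfies
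\begin{equation}\label{soft}
H(\omega)+\E\Psi\ge\log\sum_{I'\in\mathcal I}e^{c(I')}-f(T)-\eta n\ge\log\sum_{I'\in\mathcal I}e^{c(I')}-\frac{\varepsilon n}4 .
\end{equation}

\emph{Locality of Step 2.} Give each element a Poisson clock of rate $L$. At each ring, flip the element with probability equal to its current rate divided by $L$. This decision reads at most $q_0$ elements within a bounded distance, where $q_0$ does not depend on $n$. Tracing these dependencies backward from a given element at time $T$, the probability of finding a chain of $j$ rings is at most $(q_0LT)^j/j!$.

Let each vertex simulate the chain on a large view, with the outer elements frozen, and keep its own two coordinates. They agree with those of the true chain with probability arbitrarily close to one. By \eqref{cont} and the bounded increments of $\Psi$, a sufficiently large radius loses at most $\varepsilon n/4$ in \eqref{soft}. From now on, $\omega$ is the result of this simulation.

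\emph{Step 3.} Let $N=|A\setminus I|+|B\setminus I|$. Then $N\le2\Pi+2(r(A)-|J|)$ and $c(I)\ge c(A)-bN$. The state $\omega$ is determined by $I$, $A\setminus I$ and $B\setminus I$. Applying \eqref{gibbs} to the last two sets, with $g=-(\lambda/2-b)N$, gives
\[
H(\omega)\le H(I)+(\lambda/2-b)\E N+2n\log(1+e^{b-\lambda/2}).
\]
If Procedure A is run with accuracy $\zeta$, it follows that
\[
H(I)+\E c(I)\ge H(\omega)+\E\Psi-\lambda\zeta n-2ne^{b-\lambda/2}.
\]
Taking $\lambda\zeta\le\varepsilon/4$ completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{main}}

Let $\mathcal F$ be the family of complements of feasible configurations, so that $Z(c)=e^{-c(V)}\sum_{I\in\mathcal F}e^{c(I)}$.

i) Let $U$ be the set of vertices of degree larger than $\Delta$; thus $|U|\le2dn/\Delta$. Apply Proposition \ref{core}, with accuracy $\varepsilon/2$, to the transversal matroid of $\D-U$. For $\mathcal C$ take the sources of $\D$ that avoid $U$ and have at most $\Delta$ vertices.

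Any member of $\mathcal F$ becomes a member of $\mathcal I$ after we delete the vertices of $U$ and the heads matched from $U$. These are at most $2|U|$ vertices. Apply this to the complement of a sample from $\mu_c$. By \eqref{gibbs} and \eqref{cont},
\[
\log\sum_{I\in\mathcal I}e^{c(I)}\ge\log\sum_{I\in\mathcal F}e^{c(I)}-\frac{\varepsilon n}4
\]
when $\Delta$ is large in terms of $d,b,\varepsilon$.

Let $I$ be the output of Proposition \ref{core}. It is independent in $\mathcal M$, and $V\setminus I$ meets every source, except possibly those that avoid $U$ and have more than $\Delta$ vertices. Mark each vertex with probability $\Delta^{-1/2}$. Let $S$ consist of $V\setminus I$, the marked vertices, and every vertex of $\D-U$ that has at least $\Delta$ ancestors within $\Delta$ steps in $\D-U$, none of them marked.

In each remaining source, every vertex has at least $\Delta$ such ancestors, all inside the source. So $S$ meets that source, and $S$ is feasible. The expected number of added vertices is at most $n(\Delta^{-1/2}+e^{-\sqrt\Delta})$. For large $\Delta$, by \eqref{cont}, this repair lowers $H+\E c$ of the complement by at most $\varepsilon n/4$. Now \eqref{gibbs} gives $\KL(\nu\|\mu_c)\le\varepsilon n$.

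ii) Let $g(s)=\log\sum_{I\in\mathcal F}e^{c(I)-s|I|}$. Since $\emptyset\in\mathcal F$, we have $0\le g(s)\le ne^{b-s}$. Also $-n\le g'\le0$. For $s=\delta,2\delta,\dots,j\delta$, let $I_s$ be the complement of the output of i) for the costs $c-s\one$, with accuracy $\varepsilon'$. By \eqref{gibbs}, for every $s'$,
\[
g(s')\ge g(s)-(s'-s)\E|I_s|-\varepsilon'n .
\]
Take $s'=s\pm\delta$ and sum over $s$. Both sums telescope, and we obtain
\[
\Big|g(0)-\delta\sum_s\E|I_s|\Big|\le n\big(\delta+e^{b-j\delta}+j\varepsilon'\big).
\]
Choose $\delta$, then $j$, then $\varepsilon'$, so that the right side is at most $\varepsilon n$. The required function is $\varphi=-c_v+\delta\sum_s\Prob(v\in I_s)$. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{budget}}

We use three results of \cite{bh}. The polynomial $\sum_{\alpha}z^\alpha/\alpha!$, summed over an M-convex set, is Lorentzian. Products, partial derivatives and setting a variable to zero preserve this property. Finally, $\sum_kn_ks^kt^{n-k}/(k!(n-k)!)$ is Lorentzian only if $(n_k)$ is log-concave.

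The independent sets of a matroid, homogenized by one extra coordinate, form an M-convex set, and so do their complements. Let $\mathcal M'$ be the matroid whose circuits are the sources. Then
\[
\Big(\sum_{I\text{ indep.\ in }\mathcal M}z^I\frac{s^{n-|I|}}{(n-|I|)!}\Big)
\Big(\sum_{I\text{ indep.\ in }\mathcal M'}z^{V\setminus I}\frac{t^{|I|}}{|I|!}\Big)
\]
is Lorentzian. By Fact \ref{lin}, its coefficient of $z^V$ is $\sum_kN_ks^kt^{n-k}/(k!(n-k)!)$. So $\log N_k$ is concave on $p\le k\le n$, with values in $[0,n\log2]$.

For the stated $k$, a supporting line has a slope of absolute value at most $1/\varepsilon$. Therefore
\[
\log N_k\le\min_{|s|\le1/\varepsilon}\big(\log Z(s\one)+sk\big)\le\log N_k+\log(n+1).
\]
The minimized function is $n$-Lipschitz in $s$. Apply Theorem \ref{main}ii) on a finite grid of values of $s$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{minimal}}

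The set $\Theta$ is a product over the weakly connected components. Components with at most $\Delta$ vertices can be counted and sampled exactly from a bounded view, so we may replace their vertices by isolated ones. A source consisting of one vertex must be actuated, so we may delete its loop without changing feasibility.

A source that is not spanned by disjoint cycles is dependent in $\mathcal M$, and the first condition of Fact \ref{lin} already forces $S$ to meet it. Call the other sources \emph{exceptional}. Each is cyclic or is an entire component with more than $\Delta$ vertices. Their number is therefore $\gamma'\le(\gamma_0+1/\Delta)n$.

Let $\mathcal B$ be the set of bases of $\mathcal M$. Choose a minimal configuration, and let $Q$ contain one of its vertices from each exceptional source. Every independent subset of $V\setminus Q$ has a feasible complement, and $r(V\setminus Q)=n-p$. Thus
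\begin{equation}\label{gap}
0\le r(V)-(n-p)\le\gamma'.
\end{equation}
Moreover, given $B\in\mathcal B$, extend $B\setminus Q$ to a maximal independent subset of $V\setminus Q$. The result is the complement of a member of $\Theta$, and it is at distance at most $2\gamma'$ from $B$.

Below, $o(n)$ denotes $n$ times a quantity that tends to zero, uniformly in $\D$, as $b,\Delta\to\infty$ and $\gamma_0,\varepsilon'\to0$. Applying \eqref{cont} to a uniformly random basis gives
\begin{equation}\label{bases}
\log|\mathcal B|\le\log|\Theta|+o(n).
\end{equation}

Run the algorithm of Theorem \ref{main} with $c=b\one$ and accuracy $\varepsilon'$. By \eqref{gibbs}, its output satisfies $H(S)-b\E|S|\ge\log|\Theta|-bp-\varepsilon'n$. Since $|S|\ge p$ and $H(S)\le n\log2$,
\begin{equation}\label{good}
H(S)\ge\log|\Theta|-o(n),\qquad \E|S|\le p+o(n).
\end{equation}
A uniformly random $S^*\in\Theta$ also satisfies \eqref{good}.

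For any random feasible $S$ satisfying \eqref{good}, extend $V\setminus S$ to a basis $B(S)$. By \eqref{gap}, this adds $o(n)$ elements in expectation. By \eqref{cont}, \eqref{bases} and \eqref{good},
\begin{equation}\label{chain}
\log|\mathcal B|\ge H(B(S))\ge H(S)-o(n)\ge\log|\Theta|-o(n)\ge\log|\mathcal B|-o(n).
\end{equation}
So $B(S)$ has relative entropy $o(n)$ with respect to the uniform basis. By Fact \ref{transport}, both $V\setminus S$ and $V\setminus S^*$ can be coupled with a uniform basis at expected distance $o(n)$. Gluing the two couplings proves i), and iii) follows by comparing marginals.

For ii), \eqref{chain} gives $\log|\Theta|=H(S)+o(n)$, while \eqref{gibbs} shows that $H(S)$ is within $\varepsilon'n$ of $\log Z(b\one)+b\E|S|$. The first term is handled by Theorem \ref{main}ii). The second is $b\sum_v\Prob(v\in S)$, a sum of functions of views. \hfill$\blacksquare$

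\subsection*{Proof of Corollary \ref{limits}}

For each $R$ there are finitely many $R$-views. Theorems \ref{main} and \ref{minimal} and the proof of Corollary \ref{budget} therefore place each quantity within $\varepsilon+o(1)$ of a convergent sequence, for every $\varepsilon>0$. For the distribution of the capacities, the distance is the Wasserstein distance. The approximating limits depend only on the limiting frequencies of the views.

In the Erd\H{o}s--R\'enyi model, the number of edges is at most $(d+1)n$ with high probability, and the frequencies of the views converge in probability to constants. The cyclic sources are disjoint, and each contains a cycle. For fixed $\ell$, the expected number of cycles of length at most $\ell$ is bounded, and at most $n/\ell$ sources contain a longer cycle. Hence $\gamma/n\to0$ in probability. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{forests}}

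Take the $n'\le\Delta n$ edges of $G$ as the ground set, with the graphic matroid, $\mathcal C=\emptyset$ and constant costs. The proof of Theorem \ref{main}ii) uses only the conclusion of Proposition \ref{core} and the independence of $\emptyset$. It is therefore enough to verify the conclusion of Lemma \ref{closure}.

Call a component of the edge set $X$ \emph{large} if it has more than $\ell$ vertices. There are at most $n'/\ell$ large components. Let $Y$ contain the edges whose ends lie in the same component, or both in large components. Then $\cl(X)\subseteq Y$ and $r(X\cup Y)-r(X)\le n'/\ell$.

To form $J$, take a spanning tree of each small component. In the large components, mark each vertex with probability $\ell^{-1/2}$. Each unmarked vertex within distance $\ell$ of a mark in $X$ selects the first edge of a shortest path in $X$ to the marked set. The result is a forest with $\E[r(X)-|J|]\le2n'(\ell^{-1/2}+e^{-\sqrt\ell})$. Taking $\ell$ large completes the proof. \hfill$\blacksquare$

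\begin{thebibliography}{99}\small
\bibitem{pka} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A structured systems approach for optimal actuator-sensor placement in linear time-invariant systems,'' arXiv:1210.6724, 2012.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, 1974.
\bibitem{shields} R.~W. Shields and J.~B. Pearson, ``Structural controllability of multiinput linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, 2011.
\bibitem{framework} S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{jia} T.~Jia and A.-L. Barab\'asi, ``Control capacity and a random sampling method in exploring controllability of complex networks,'' \emph{Sci. Rep.}, vol.~3, 2013.
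\bibitem{alov} N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant, ``Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid,'' \emph{Proc. STOC}, 2019.
\bibitem{cgm} M.~Cryan, H.~Guo, and G.~Mousa, ``Modified log-Sobolev inequalities for strongly log-concave distributions,'' \emph{Ann. Probab.}, vol.~49, 2021.
\bibitem{openai} OpenAI, ``Approximate counting of common bases of two matroids,'' preprint, github.com/openai/math, 2026.
\bibitem{chenliu} X.~Chen and K.~Liu, ``An FPRAS for counting common bases of two matroids,'' arXiv:2610.06724, 2026.
\bibitem{nguyen} H.~N. Nguyen and K.~Onak, ``Constant-time approximation algorithms via local improvements,'' \emph{Proc. FOCS}, 2008.
\bibitem{elek} G.~Elek and G.~Lippner, ``Borel oracles. An analytical approach to constant-time algorithms,'' \emph{Proc. Amer. Math. Soc.}, vol.~138, 2010.
\bibitem{beringer} D.~Beringer and \'A.~Tim\'ar, ``Controllability, matching ratio and graph convergence,'' \emph{J. Stat. Phys.}, vol.~174, 2019.
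\bibitem{lyons} R.~Lyons, ``Asymptotic enumeration of spanning trees,'' \emph{Combin. Probab. Comput.}, vol.~14, 2005.
\bibitem{acfk} M.~Ab\'ert, P.~Csikv\'ari, P.~Frenkel, and G.~Kun, ``Matchings in Benjamini--Schramm convergent graph sequences,'' \emph{Trans. Amer. Math. Soc.}, vol.~368, 2016.
\bibitem{choe} Y.~Choe and D.~G. Wagner, ``Rayleigh matroids,'' \emph{Combin. Probab. Comput.}, vol.~15, 2006.
\bibitem{reij} H.~Reijnierse, A.~van Gellekom, and J.~A.~M. Potters, ``Verifying gross substitutability,'' \emph{Econom. Theory}, vol.~20, 2002.
\bibitem{shioura} A.~Shioura, ``Matroid rank functions and discrete concavity,'' \emph{Japan J. Indust. Appl. Math.}, vol.~29, 2012.
\bibitem{brascamp} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
\bibitem{field} X.~Chen, W.~Feng, Y.~Yin, and X.~Zhang, ``Rapid mixing of Glauber dynamics via spectral independence for all degrees,'' \emph{Proc. FOCS}, 2021.
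\bibitem{entropic} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong, ``Entropic independence: Optimal mixing of down-up random walks,'' \emph{Proc. STOC}, 2022.
\bibitem{eldan} Y.~Chen and R.~Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' \emph{Proc. FOCS}, 2022.
\bibitem{bs} I.~Benjamini and O.~Schramm, ``Recurrence of distributional limits of finite planar graphs,'' \emph{Electron. J. Probab.}, vol.~6, 2001.
\bibitem{bencs} F.~Bencs and P.~Csikv\'ari, ``Evaluations of Tutte polynomials of regular graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~157, 2022.
\bibitem{bt} B.~Bollob\'as and A.~Thomason, ``Threshold functions,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{karger} D.~R. Karger, ``Random sampling and greedy sparsification for matroid optimization problems,'' \emph{Math. Program.}, vol.~82, 1998.
\bibitem{bh} P.~Br\"and\'en and J.~Huh, ``Lorentzian polynomials,'' \emph{Ann. of Math.}, vol.~192, 2020.
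\end{thebibliography}

\end{document}
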